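# A SHORT PROOF OF SHAPIRO'S THEOREM ON METRIC PROJECTIONS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a closed subset of a real Hilbert space. Shapiro proved that if every chord $b-a$ of $S$ near a point $x_0\in S$ lies within $K\|b-a\|^2$ of the contingent cone at $a$, then the metric projection onto $S$ exists, is unique and is Lipschitz near $x_0$. We give a short self-contained proof. Ekeland's principle is applied once, to the square root of the excess squared distance. Completing a square then shows that the resulting point is already the nearest point. The same computation gives Shapiro's second existence theorem, which assumes $o(2)$-convexity and quadratic growth. We also reprove his two theorems on directional derivatives. These assume a convex contingent cone that approximates $S$ to first order or, together with quadratic growth, to second order.

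**Key words.** metric projection, Hilbert space, contingent cone, prox-regular set, Ekeland's variational principle, directional derivative

**AMS subject classifications.** 41A50, 41A65, 49J52, 52A30

## 1. Introduction

Throughout, $X$ is a real Hilbert space with inner product $(\cdot,\cdot)$, and $S\subset X$ is nonempty and closed. We write $d_S(x)=\operatorname{dist}(x,S)$ and

$$\Pi_S(x)=\{z\in S:\|x-z\|=d_S(x)\}.$$

When this set has exactly one element, that element is denoted by $P_S(x)$. The closed ball with center $x$ and radius $r$ is $B(x,r)$. The contingent cone $T_S(a)$ at $a\in S$ is the closed cone of all limits of $(z_n-a)/t_n$, where $z_n\in S$, $z_n\to a$ and $t_n\to0^+$.

For convex $S$, the map $P_S$ is defined everywhere, is nonexpansive, and has directional derivatives at the points of $S$ (see [17]). Shapiro [14] extended these facts to certain nonconvex sets. His principal result, Theorem 2.2 below, gives local existence, uniqueness and Lipschitz continuity of $P_S$ when the chords of $S$ are tangent up to a quadratic error. In $\mathbb R^n$ this condition goes back to Federer [10]. Poliquin, Rockafellar and Thibault [12] showed that it is equivalent to prox-regularity. For the surrounding theory see [3], [5], [6] and [16].

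The difficult part is existence. In $\mathbb R^n$ it follows from compactness, and elementary treatments are available [13]. In Hilbert space we know of two earlier routes.

* The proof in [14] establishes a monotonicity estimate for normal cones. It then constructs a set of approximate projections for each $\epsilon>0$, attaches normal vectors to them, bounds the diameters of these sets, and lets $\epsilon\to0$.
* The other route starts from the theorem of Stechkin [15] and Edelstein [8] that the points having a nearest point are dense. One proves a Lipschitz estimate on that dense set and extends the projection by continuity.

Both routes use completeness twice: first to produce approximations, and then to make them converge. The proof in §2 uses it once and obtains the nearest point directly. It needs no normal cones and no density theorem, and a single inequality yields existence, uniqueness and the Lipschitz bound. In §§3 and 4 we give direct proofs of the differentiability theorems of [14]. All four theorems keep the numbers they have there, and no result of [14] is used.

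The only tool in §2 is the simplest form of Ekeland's variational principle [9]. *If $g:S\to[0,\infty)$ is continuous, $x_0\in S$ and $\theta>0$, then there is $a\in S$ such that*

$$g(a)\le g(x_0)\qquad\text{and}\qquad g(z)\ge g(a)-\theta\|z-a\|\quad\text{for all }z\in S. \tag{1.1}$$

For completeness we include the standard proof. The sets $A(u)=\{z\in S: g(z)+\theta\|z-u\|\le g(u)\}$ are closed, $u\in A(u)$, and $z\in A(u)$ implies $A(z)\subset A(u)$. Starting from $a_0=x_0$, choose $a_{n+1}\in A(a_n)$ with $g(a_{n+1})\le\inf_{A(a_n)}g+2^{-n}$. Every $z\in A(a_{n+1})$ satisfies $\theta\|z-a_{n+1}\|\le g(a_{n+1})-g(z)\le2^{-n}$. The nested sets $A(a_n)$ therefore have exactly one common point $a$. Then $a\in A(x_0)$ and $A(a)=\{a\}$, which gives (1.1).

Applying this principle to a root of $f-\inf f$ is a known device in the theory of error bounds and Łojasiewicz inequalities; see [1], [2] and, for the underlying lemma, [11, Lemma 7.1]. What we add is the observation that, for the nearest point problem, this device reduces Shapiro's theorem to the completion of a square. We have not seen this argument elsewhere.

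## 2. Existence of metric projections

The following two notions are from [14].

**Definition 2.1.** The set $S$ is *$O(2)$-convex* at $x_0\in S$ if, for some $K>0$ and some neighborhood $N$ of $x_0$,

$$\operatorname{dist}(b-a,T_S(a))\le K\|b-a\|^2\qquad\text{for all }a,b\in S\cap N. \tag{2.1}$$

**Definition 2.2.** The set $S$ is *$o(2)$-convex* at $x_0\in S$ if, for every $K>0$, inequality (2.1) holds with some neighborhood $N$ of $x_0$.

*Remark.* In [14] the second notion is stated with a coefficient $k(a,b)$ that tends to zero as $a,b\to x_0$. The two formulations are equivalent.

Both existence theorems are cases of the next statement.

**Proposition 2.1.** *Let $x_0\in S$, and suppose that (2.1) holds for some $K>0$ and $N\subset X$. Let $0<r<1/(2K)$, and put $\theta=1-2Kr$ and*

$$U=\{x\in B(x_0,r):\ S\cap B(x,\|x-x_0\|)\subset N\}.$$

*Then every $x\in U$ has a unique nearest point in $S$, and $P_S$ is Lipschitz on $U$ with modulus $1/\theta$.*

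*Proof.* Fix $x\in U$ and define

$$g(z)=\sqrt{\|x-z\|^2-d_S(x)^2},\qquad z\in S.$$

Take $a$ as in (1.1) and put $c=g(a)$. Since $g(a)\le g(x_0)$, we have $\|x-a\|\le\|x-x_0\|\le r$, and so $a\in N$. For every $z\in S$,

$$g(z)^2-c^2=\|z-a\|^2-2(x-a,z-a). \tag{2.2}$$

The left side is at least $2c\,(g(z)-c)$, which is at least $-2\theta c\|z-a\|$ by (1.1). Putting $z=z_n$ as in the definition of $T_S(a)$, dividing by $t_n$ and taking the limit, we get

$$(x-a,v)\le\theta c\|v\|\qquad\text{for all }v\in T_S(a).$$

Let $b\in S\cap N$ and $s=\|b-a\|$. In computing $\operatorname{dist}(b-a,T_S(a))$ it suffices to use vectors $v\in T_S(a)$ with $\|v\|\le s$, because any $v$ can be replaced by the projection of $b-a$ onto the ray through $v$. For such vectors, $(x-a,b-a)\le\theta cs+r\|b-a-v\|$. Hence (2.1) gives

$$(x-a,b-a)\le\theta cs+Krs^2.$$

Substituting this in (2.2) with $z=b$, we obtain

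$$g(b)^2\ \ge\ c^2-2\theta cs+\theta s^2\ =\ (1-\theta)c^2+\theta(s-c)^2. \tag{2.3}$$

The set $S\cap N$ contains every $z\in S$ with $g(z)\le g(x_0)$, so the infimum of $g$ on $S\cap N$ is zero. As $0<\theta<1$, inequality (2.3) forces $c=0$. Thus $a$ is a nearest point to $x$, and (2.3) becomes

$$\|x-b\|^2-\|x-a\|^2\ge\theta\|b-a\|^2\qquad\text{for all }b\in S\cap N. \tag{2.4}$$

Every nearest point to $x$ lies in $N$, so by (2.4) it equals $a$. Finally, let $x'\in U$ and $a'=P_S(x')$. Adding (2.4) for $(x,a,b=a')$ and for $(x',a',b=a)$ gives $(x-x',a-a')\ge\theta\|a-a'\|^2$. Therefore $\theta\|a-a'\|\le\|x-x'\|$. □

**Theorem 2.2.** *If $S$ is $O(2)$-convex at $x_0\in S$, then $P_S$ exists, is unique and is Lipschitz on a neighborhood of $x_0$. More precisely, let $K$ and $N$ be as in (2.1), and let $r>0$ satisfy $2Kr<1$ and $B(x_0,2r)\subset N$. Then the conclusion holds on $B(x_0,r)$, with modulus $(1-2Kr)^{-1}$.*

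*Proof.* If $x\in B(x_0,r)$, then $B(x,\|x-x_0\|)\subset B(x_0,2r)\subset N$. So $U=B(x_0,r)$ in Proposition 2.1. □

The second theorem concerns points that may be far from $S$.

**Theorem 2.3.** *Let $\bar x\in X$ and $x_0\in\Pi_S(\bar x)$. Assume that $S$ is $o(2)$-convex at $x_0$ and that, for some $\alpha>0$,*

$$\|\bar x-z\|^2\ge\|\bar x-x_0\|^2+\alpha\|z-x_0\|^2\qquad\text{for all }z\in S. \tag{2.5}$$

*Then $P_S$ exists, is unique and is Lipschitz on a neighborhood of $\bar x$.*

*Proof.* Put $r=\|\bar x-x_0\|+1$ and $K=1/(4r)$, and choose a neighborhood $N$ of $x_0$ for which (2.1) holds. For $x\in X$ and $z\in S$, inequality (2.5) can be written as

$$\alpha\|z-x_0\|^2\le\|x-z\|^2-\|x-x_0\|^2+2(x-\bar x,z-x_0).$$

Consequently,

$$\|z-x_0\|\le2\alpha^{-1}\|x-\bar x\|\qquad\text{for all }z\in S\cap B(x,\|x-x_0\|). \tag{2.6}$$

So the set $U$ of Proposition 2.1 contains a neighborhood of $\bar x$. □

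*Remarks.* The constants in Theorem 2.2 are those known for sets of positive reach and proximally smooth sets [10], [5], and they cannot be improved. Indeed, the unit sphere in a space of dimension at least two satisfies (2.1) with $K=1/2$ and $N=X$. Uniqueness fails at its center. For $r<1$, the map $P_S(x)=x/\|x\|$ has Lipschitz modulus exactly $(1-r)^{-1}$ on $B(x_0,r)$.

The square root is what shortens the proof. If Ekeland's principle is applied to $\|x-z\|^2$, as in [14], the error in the first-order condition is a fixed $\epsilon$, which must later be sent to zero. With the square root, the error is $\theta c$. It is proportional to the quantity that we want to vanish, and (2.3) absorbs it.

## 3. Directional differentiability at points of the set

In this section and the next, $T=T_S(x_0)$, and all limits are taken as $t\to0^+$. The statements apply to any choice of nearest points $p_t$, for those $t$ for which one exists. We use the elementary fact that the projection $w$ of a point $y$ onto a nonempty closed convex set $C$ exists and satisfies

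$$(y-w,v-w)\le0\qquad\text{for all }v\in C. \tag{3.1}$$

**Theorem 3.1.** *Let $x_0\in S$, and assume that*

(i) *$T$ is convex;*

(ii) *$\operatorname{dist}(z-x_0,T)=o(\|z-x_0\|)$ as $z\to x_0$ in $S$;*

(iii) *$d_S(x_0+tv)=o(t)$ for each $v\in T$.*

*If $y\in X$ and $p_t\in\Pi_S(x_0+ty)$, then $p_t=x_0+tP_T(y)+o(t)$.*

*Proof.* Translate so that $x_0=0$, and put $u_t=p_t/t$ and $w=P_T(y)$. The point $u_t$ is nearest to $y$ in $t^{-1}S$. By (iii), $\operatorname{dist}(w,t^{-1}S)\to0$, so $\|y-u_t\|\le\|y-w\|+o(1)$. In particular $u_t$ is bounded, and (ii) provides $v_t\in T$ with $v_t-u_t\to0$. By (3.1),

$$\|v_t-w\|^2\le\|y-v_t\|^2-\|y-w\|^2\le o(1).$$

Hence $u_t\to w$. □

## 4. Directional differentiability at points outside the set

For $\bar x\in X$ and $x_0\in\Pi_S(\bar x)$, put

$$C=\{v\in T:(\bar x-x_0,v)=0\}.$$

**Theorem 4.1.** *Let $x_0\in\Pi_S(\bar x)$, and assume that*

(i) *$T$ is convex;*

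(ii) *the growth condition (2.5) holds for some $\alpha>0$;*

(iii) *$\operatorname{dist}(z-x_0,T)=o(\|z-x_0\|^2)$ as $z\to x_0$ in $S$;*

(iv) *$d_S(x_0+tv)=o(t^2)$ for each $v\in C$.*

*If $y\in X$ and $p_t\in\Pi_S(\bar x+ty)$, then $p_t=x_0+tP_C(y)+o(t)$.*

*Proof.* Again let $x_0=0$, and put $u_t=p_t/t$ and $w=P_C(y)$. Since $0$ is nearest to $\bar x$, we have $2(\bar x,z)\le\|z\|^2$ on $S$, and hence $(\bar x,v)\le0$ on $T$. Expanding $\|\bar x+ty-tu\|^2$ shows that $u_t$ minimizes

$$F_t(u)=\|y-u\|^2-2t^{-1}(\bar x,u)$$

over $t^{-1}S$.

Estimate (2.6), which used only (2.5), gives $\|u_t\|\le2\|y\|/\alpha$. By (iii) there are $v_t\in T$ with $v_t-u_t=o(t)$. By (iv) there are $w_t\in t^{-1}S$ with $w_t-w=o(t)$. On bounded sets $F_t$ is Lipschitz with modulus $O(1/t)$, so $F_t(u_t)\le F_t(w_t)$ implies $F_t(v_t)\le F_t(w)+o(1)$. That is,

$$\|y-v_t\|^2+2t^{-1}|(\bar x,v_t)|\le\|y-w\|^2+o(1). \tag{4.1}$$

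It follows that $(\bar x,v_t)\to0$ and that

$$\|v_t-w\|^2=\|y-v_t\|^2-\|y-w\|^2+2(y-w,v_t-w)\le2(y-w,v_t-w)+o(1). \tag{4.2}$$

Every sequence $t\to0^+$ has a subsequence along which $v_t$ converges weakly to some $v$. The closed convex cone $T$ is weakly closed and $(\bar x,v)=0$, so $v\in C$. By (3.1) and (4.2), $v_t\to w$ in norm along this subsequence. Therefore $v_t\to w$, and so $u_t\to w$. □

In [14], the estimate in (iv) is required along all curves $v(t)=tv+o(t)$ in $T$ with $v\in C$. Here it is needed only along rays, which is a strictly weaker assumption. For example, take $S=\{(\xi,\eta)\in\mathbb R^2:\xi\ge0,\ \eta\ge\xi^{3/2}\}$ and $\bar x=(-1,-1)$. Then $x_0=0$, $C=\{0\}$, and (i)–(iv) hold. However, the curve $v(t)=(t^{7/6},0)$ lies in $T$ and has distance of order $t^{7/4}$ from $S$.

The rescaling in §§3 and 4 is not new as a method. It is a bare-hands version of the technique of second-order difference quotients; see Do [7] for the convex case, and Christof and Wachsmuth [4] for an elementary treatment that includes prox-regular sets. Here it replaces the perturbation estimate (1.8) and Lemmas 4.2 and 4.3 of [14].

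## REFERENCES

[1] D. Azé and J.-N. Corvellec, *Nonlinear error bounds via a change of function*, J. Optim. Theory Appl., 172 (2017), pp. 9–32.

[2] J. Bolte, A. Daniilidis, O. Ley, and L. Mazet, *Characterizations of Łojasiewicz inequalities: Subgradient flows, talweg, convexity*, Trans. Amer. Math. Soc., 362 (2010), pp. 3319–3363.

[3] A. Canino, *On p-convex sets and geodesics*, J. Differential Equations, 75 (1988), pp. 118–157.

[4] C. Christof and G. Wachsmuth, *Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators*, arXiv:1711.02720, 2017.

[5] F. H. Clarke, R. J. Stern, and P. R. Wolenski, *Proximal smoothness and the lower-$C^2$ property*, J. Convex Anal., 2 (1995), pp. 117–144.

[6] G. Colombo and L. Thibault, *Prox-regular sets and applications*, in Handbook of Nonconvex Analysis and Applications, D. Y. Gao and D. Motreanu, eds., International Press, 2010, pp. 99–182.

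[7] C. N. Do, *Generalized second-order derivatives of convex functions in reflexive Banach spaces*, Trans. Amer. Math. Soc., 334 (1992), pp. 281–301.

[8] M. Edelstein, *On nearest points of sets in uniformly convex Banach spaces*, J. London Math. Soc., 43 (1968), pp. 375–377.

[9] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., 47 (1974), pp. 324–353.

[10] H. Federer, *Curvature measures*, Trans. Amer. Math. Soc., 93 (1959), pp. 418–491.

[11] A. D. Ioffe, *Metric regularity. Theory and applications – a survey*, arXiv:1505.07920, 2015.

[12] R. A. Poliquin, R. T. Rockafellar, and L. Thibault, *Local differentiability of distance functions*, Trans. Amer. Math. Soc., 352 (2000), pp. 5231–5249.

[13] S. M. Robinson, *Aspects of the projector on prox-regular sets*, in Variational Analysis and Applications, F. Giannessi and A. Maugeri, eds., Springer, 2005, pp. 963–973.

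[14] A. Shapiro, *Existence and differentiability of metric projections in Hilbert spaces*, SIAM J. Optim., 4 (1994), pp. 130–141.

[15] S. B. Stechkin, *Approximation properties of sets in normed linear spaces* (in Russian), Rev. Math. Pures Appl., 8 (1963), pp. 5–18.

[16] L. Thibault, *Unilateral Variational Analysis in Banach Spaces, Part II: Special Classes of Functions and Sets*, World Scientific, Singapore, 2023.

[17] E. H. Zarantonello, *Projections on convex sets in Hilbert space and spectral theory*, in Contributions to Nonlinear Functional Analysis, Academic Press, New York, 1971, pp. 237–424.
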